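# Optimal Private Tests and a Characterization of Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For binary data, a count plus canonical noise gives a uniformly most powerful (UMP) test under every $f$-DP guarantee. We determine how far this extends in regular parametric and semiparametric models, in the asymptotic regime where privacy noise and sampling error are comparable. Asymptotically UMP private tests exist at every privacy budget if and only if the guarantee is asymptotically Gaussian, or the influence function of smallest variance also has the smallest range. Gaussian DP is therefore the only form of $f$-DP, to first order, under which every such model keeps an optimal test. Whenever an optimal test exists, one is obtained by adding canonical noise to an explicit bounded score.

Under $(\epsilon,\delta)$-DP, even the normal mean has no asymptotically UMP test, and every noisy clamped score test is strictly suboptimal against every local alternative. For Poisson data under pure DP, an optimal test can exist at small budgets and cease to exist at large ones. We also give an asymptotically optimal difference-of-proportions test for every $f$.

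## 1. Introduction

Differential privacy (Dwork et al., 2006) limits the effect of one record on the distribution of a published result. In $f$-DP (Dong, Roth and Su, 2022), the limit is a tradeoff function $f$, which bounds from below the errors of anyone testing between adjacent databases. Pure, approximate and Gaussian DP (GDP) correspond to different shapes of $f$.

For binary data, the theory of optimal testing is the same for all shapes. Extending Awan and Slavković (2018), Awan and Vadhan (2023) built a *canonical noise distribution* (CND) for each $f$ and proved that adding it to the count yields a UMP private test. They asked whether other problems have UMP private tests in closed form.

Without privacy, the corresponding question has two answers. Exact UMP tests at all sample sizes essentially require an exponential family (Pfanzagl, 1968). Asymptotically UMP (AUMP) tests exist in every regular model (Choi, Hall and Schick, 1996; van der Vaart, 1998). The second answer is what justifies the routine use of score, Wald and likelihood ratio tests. We ask whether it survives when privacy noise is as large as sampling error. Our main result, Theorem 4.5, is the following.

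> A regular testing problem has AUMP private tests at every budget if and only if the privacy guarantee is asymptotically Gaussian, or the efficient influence function has the smallest range among all influence functions.

The second condition says that sampling variance and sensitivity are minimized by the same statistic. It explains the binary case, and it also holds in nonparametric problems with bounded influence function. In every other problem the two must be traded against each other, and only GDP always allows a compromise that is best against all alternatives. This characterizes GDP through statistical optimality, with no reference to composition.

The main difficulty is the converse, because most powerful private tests have no known closed form. We first show that optimality against distant alternatives forces a test to be a sum plus canonical noise, with a summand determined by the tail of the noise. We then perturb this candidate by taking maxima and minima with nearby sums. If no perturbation improves it, the noise satisfies a functional equation whose only solutions are normal.

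**Organization** Section 2 sets up the testing problems. Section 3 identifies the limits of private tests. Section 4 gives the characterization and its consequences for one-parameter families. Section 5 treats the difference of proportions, and Section 6 lists what remains open. Full proofs are in the appendix.

**Related work** Canonne et al. (2019) showed that a noisy clamped log-likelihood ratio has optimal sample complexity under pure DP, up to constant factors. McMillan, Smith and Ullman (2022) obtained related rates for estimation. We borrow from Canonne et al. the idea of splitting an alternative into a part controlled by group privacy and a part controlled statistically. Constant-factor results cannot decide whether UMP tests exist, and Theorem 4.7 shows that clamping does not attain the optimal power.

When the privacy parameter is fixed, privacy can be asymptotically free (Smith, 2011). Chen, Pasupathy and Awan (2026) construct GDP tests of relative efficiency one in that regime. They also note that closed forms for most powerful private tests remain unknown beyond simple cases. Steinberger (2024) develops efficiency theory for local DP. Brenner and Nissim (2014) rule out exactly universally optimal pure-DP mechanisms for several queries beyond counts. The obstruction found here persists in the limit and depends on the shape of $f$.

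Lemma 3.2 is close to the construction of log-concave CNDs by Awan and Dong (2022). The scores of Section 4.1 are versions of Hampel's (1974) optimal bounded influence functions; see also Rieder (1994), and Avella-Medina (2021) for bounded influence in private inference. Our last step is a characterization of the normal law in the tradition of Kagan, Linnik and Rao (1973).

## 2. Background

### 2.1. Differential privacy

Two databases are adjacent if they differ in one record. A mechanism is $f$-DP if every level-$y$ test between its outputs on adjacent databases has type II error at least $f(y)$. Tradeoff functions are convex, continuous and nonincreasing, with $f(y)\le 1-y$. We take them to be symmetric ($f=f^{-1}$) and not identically $1-y$.

We use two facts from Awan and Vadhan (2023, Lemma 4.1, Theorem 3.9 and Lemma 3.6). First, a test with rejection probability $\phi$ is $f$-DP exactly when
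$$\phi(x')\le 1-f(\phi(x))\quad\text{for all adjacent }x,x'.\tag{1}$$
Second, every $f$ has a CND. Its cdf $F_f$ is continuous and symmetric, and $F_f(x+1)=1-f(F_f(x))$ whenever $F_f(x)>0$. Adding a draw from $F_f$ to a statistic of sensitivity at most one satisfies $f$-DP.

### 2.2. Local testing problems

The database consists of $J$ independent i.i.d. samples with public sizes $n_j$, where $n=\sum_j n_j$ and $n_j/n\to p_j>0$. At a fixed null point, sample $j$ has law $P_j$ on a standard Borel space. Let $H$ be the Hilbert space of tuples $a=(a_j)$ of mean-zero functions $a_j\in L^2(P_j)$, with $\langle a,a'\rangle=\sum_jp_jP_j(a_ja_j')$ and norm $\|\cdot\|$. Put
$$W_n(a)=\frac1{\sqrt n}\sum_{j,i}a_j(X_{ji}),\qquad \Delta(a)=\max_j\,(\operatorname{ess\,sup}a_j-\operatorname{ess\,inf}a_j).$$
We use versions of the $a_j$ that stay within their essential bounds. Then $\sqrt n\,W_n(a)$ has sensitivity at most $\Delta(a)$.

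The model has a closed linear tangent space $T\subset H$ (van der Vaart, 1998, Chapter 25). Each $h\in T$ indexes laws $P_{n,h}$ of the database with
$$\log (dP_{n,h}/dP_{n,0})=W_n(h)-\|h\|^2/2+o_P(1).$$
The real parameter of interest satisfies $\sqrt n(\theta(P_{n,h})-\theta_0)\to\langle\psi,h\rangle$, where $\psi\in T\setminus\{0\}$ is the *efficient influence function*. The *influence functions* are the elements of $\psi+T^\perp$.

We call the problem *regular* if, in addition, $\psi$ is a limit in $H$ of bounded influence functions, and we assume this throughout. It holds if $\psi$ is bounded. It also holds in every parametric model, because a dense subspace meets a closed affine subspace of finite codimension densely.

Let $s=\psi/\|\psi\|^2$ be the efficient score, and let $T_0=T\cap\psi^\perp$ be the nuisance tangent space. We test $\theta\le\theta_0$ against $\theta>\theta_0$ at a fixed level $\alpha\in(0,1)$.

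**Definition 2.1.** A sequence of tests $(\phi_n)$ is *private* if $\phi_n$ is $f_n$-DP for each $n$. It has *level* $\alpha$ if $\limsup_n E_{n,h}\phi_n\le\alpha$ whenever $\langle\psi,h\rangle\le0$. Its *guaranteed power* is
$$\beta(t)=\inf_{h\in ts+T_0}\ \liminf_n E_{n,h}\phi_n,\qquad t>0.$$
The envelope $\beta^*(t)$ is the supremum of $\beta(t)$ over private level-$\alpha$ sequences. Such a sequence is *AUMP* if $\beta=\beta^*$.

Without nuisance parameters this is the usual definition. With them it is the local maximin criterion, required at all $t$ simultaneously. As is standard in local theory, tests may depend on the null point.

## 3. Limits of $f$-DP tests

Canonical noise is comparable to the fluctuation of a sum when $f_n(y)$ differs from $1-y$ by order $n^{-1/2}$.

**Definition 3.1.** The sequence $(f_n)$ has *shape* $I$ if
$$\sqrt n\,\{1-y-f_n(y)\}\to I(y),\qquad 0<y<1,$$
where $I$ is finite and not identically zero. Its *limit noise* $N$ has cdf $F$ given by $F^{-1}(y)=\int_{1/2}^y dz/I(z)$. We set $M=F^{-1}(1)\in(0,\infty]$ and
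$$\Psi_u(y)=F(F^{-1}(y)+u),\qquad 0\le y\le1,\ u\ge0.$$

By concavity, every sequence at this scale has a subsequence with a shape. Changing the *budget* means replacing $I$ by $cI$ for some $c>0$. This replaces $N$ by $N/c$.

**Lemma 3.2.** *Let $(f_n)$ have shape $I$, and let $F_n$ be a CND for $f_n$.*

1. *$I$ is positive, concave and symmetric about $1/2$. The density $F'$ is bounded, symmetric and log-concave. The hazard rate $\lambda(y)=F'(y)/F(-y)$ is nondecreasing on $(-M,M)$.*
2. *$\Psi_u$ is continuous and concave, and $(1-f_n)^{\circ\lfloor u\sqrt n\rfloor}\le\Psi_u+o(1)$ uniformly on $[0,1]$.*
3. *$F_n(\sqrt n\,x)\to F(x)$ uniformly in $x$.*

**Example 3.3.** For $(\mu/\sqrt n)$-GDP, $N$ is normal with variance $\mu^{-2}$. For $(\epsilon_n,\delta_n)$-DP with $\sqrt n(\epsilon_n,\delta_n)\to(\epsilon,\delta)\neq(0,0)$, the shape is $\delta+\epsilon\min(y,1-y)$. Then $N$ is Laplace with scale $1/\epsilon$ if $\delta=0$, and $N$ is bounded if $\delta>0$.

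Let $W$ be the isonormal Gaussian process on $H$, realized by its coordinates in an orthonormal basis. Write $W+a$ for its translate by $a\in H$. Define
$$K=\{v\in H:\Delta(v)\le1,\ v\perp T_0\},\qquad \|a\|_*=\max_{v\in K}\langle v,a\rangle .$$
The set $K$ is closed, bounded, convex and symmetric. If $\chi$ is a bounded influence function, then $\chi/\Delta(\chi)\in K$. If $v\in K$ and $\langle v,s\rangle>0$, then $v/\langle v,s\rangle$ is an influence function. Hence
$$\|s\|_*=1/\min_\chi\Delta(\chi)>0.\tag{2}$$

Let $\mathcal D$ be the set of tests $\phi(W)$ such that
$$\phi(W+a)\le\Psi_{\|a\|_*}(\phi(W))\quad\text{a.s., for every }a\in H.\tag{3}$$
Call $g(W)=G(W(v_1),\dots,W(v_k))$ *elementary* if all $v_i\in K$ and $G$ is 1-Lipschitz for the maximum norm.

**Theorem 3.4.** *Let $(f_n)$ have shape $I$.*

1. *If a private level-$\alpha$ sequence has guaranteed power $\beta$, then some $\phi\in\mathcal D$ satisfies $E\phi(W)\le\alpha$ and $E\phi(W+ts)\ge\beta(t)$ for all $t>0$.*
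2. *If $g$ is elementary, then some private sequence satisfies $E_{n,h}\phi_n\to EF(g(W+ts))$ for all $t\in\mathbb R$ and $h\in ts+T_0$.*

*Proof sketch.* A local shift can be produced by editing $O(\sqrt n)$ records, so (1) passes to the limit. The Hunt–Stein argument removes the nuisance directions. For part 2, add canonical noise to the empirical version of $g$. ∎

For $v\in K$, let $b_v$ be the $\alpha$-quantile of $N+W(v)$, with $N$ independent of $W$. Put $\ell_v=W(v)+b_v$, so that $EF(\ell_v)=\alpha$. When $\langle v,s\rangle>0$, the *additive test* with score $v$ rejects if
$$\sum_{j,i}v_j(X_{ji})+N_n+\sqrt n\,b_v\ge0,\qquad N_n\sim F_n.$$
It is private, has level $\alpha$, and has limit $F(\ell_v)$.

**Definition 3.5.** A *comparison test* is $F(g)$, where $g$ is elementary, $EF(g)=\alpha$, and $g(W+ts)$ is nondecreasing in $t$. A test $\phi\in\mathcal D$ with $E\phi\le\alpha$ is *dominant* if, at every $t>0$, its power $E\phi(W+ts)$ is at least that of every comparison test.

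By Theorem 3.4, an AUMP sequence yields a dominant test. All our nonexistence proofs show that no dominant test exists.

**Remark 3.6.** This has two further consequences. Comparison tests are unbiased, so restricting attention to unbiased tests does not restore optimality. Also, $\mathcal D$ is weakly compact in $L^2$ and power is weakly continuous. The finite intersection property therefore gives $\eta>0$ and alternatives $t_1,\dots,t_k$ such that every private level-$\alpha$ sequence has $\beta(t_i)\le\beta^*(t_i)-\eta$ for some $i$.

## 4. The existence of optimal private tests

### 4.1. The only candidate

For $r\ge0$, let $v_r$ be the nearest point of $K$ to $rs$. Put
$$w_r=rs-v_r,\qquad m(r)=\|w_r\|_*,\qquad r_0=\max\{r:rs\in K\}.$$
As $r$ increases, $v_r$ gives up statistical efficiency in exchange for more signal per unit of sensitivity.

**Lemma 4.1.**

1. *$\langle v_r,w_r\rangle=m(r)$ and $\|v_r-v_{r'}\|^2\le(r-r')\langle v_r-v_{r'},s\rangle$. For $r>0$, $\langle v_r,s\rangle>0$.*
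2. *$m$ is an increasing homeomorphism from $[r_0,\infty)$ onto $[0,\infty)$.*
3. *As $r\to\infty$, $v_r$ converges to the point $v_\infty$ of least norm in $K_s=\{v\in K:\langle v,s\rangle=\|s\|_*\}$.*
4. *For $\tau>0$, $\limsup_{R\to\infty}\{\|Rs-\tau v_\infty\|_*-R\|s\|_*\}\le-\tau\|v_\infty\|^2$.*

Set $m(\infty)=\infty$ and define
$$\gamma=\liminf_{y\uparrow M}\,y/\lambda(y)\in[0,\infty].$$
This equals the variance for normal noise, $\infty$ for Laplace noise, and $0$ for bounded noise.

**Theorem 4.2.** *Let $r\in[r_0,\infty]$ solve $m(r)=\gamma$. If $\phi$ is dominant, then $v_r\ne0$ and $\phi=F(\ell_{v_r})$ a.s. In particular, if any AUMP private test exists, the additive test with score $v_r$ is one.*

*Proof sketch.* By (3), a deficit of $\phi$ relative to the candidate near the null persists along the direction $w_r$. That direction leads to the region which determines the type II error at distant alternatives. Dominance rules out any deficit, and the level constraint then rules out any surplus. ∎

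### 4.2. A characterization of Gaussian DP

It remains to decide when the candidate is optimal. Call $u\in H$ *free* at $v\in K$ if $\operatorname{dist}(v+\eta u,K)=o(|\eta|)$ as $\eta\to0$ from either side.

**Lemma 4.3.** *Let $v\in K$, $t>0$ and $\tau=t\langle v,s\rangle>0$. Let $q$ be the density of $N+W(v)$. Suppose no comparison test is more powerful than $F(\ell_v)$ at $t$.*

1. *Then $v=v_r$ for some $r\in(r_0,\infty)$.*
2. *If some $u$ is free at $v$ and $\langle u,v\rangle\neq0$, then $(\log q)''$ has period $\tau$.*

*If the hypotheses of part 2 hold for every $t>0$, then $N$ is normal.*

*Proof sketch.* Weight the null and the alternative by $F'(\ell_v)$. Linear perturbations of $\ell_v$ give part 1. Maxima and minima with nearby sums show that $W(u)$ has the same law under both weighted measures, which gives part 2. ∎

**Definition 4.4.** A problem is *aligned* if $\Delta(\psi)\le\Delta(\chi)$ for every influence function $\chi$. By (2), this holds exactly when $K_s$ contains a multiple of $s$.

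**Theorem 4.5.** *Fix a regular testing problem, a level $\alpha$, and a shape $I$ with limit noise $N$. The following are equivalent.*

1. *For every $c>0$ and every $(f_n)$ of shape $cI$, an AUMP private test exists.*
2. *$N$ is normal, or the problem is aligned.*

*In an aligned problem, the additive test with score $\psi/\Delta(\psi)$ is AUMP. If $N$ is normal with variance $\sigma^2$, the additive test with score $v_r$, where $m(r)=\sigma^2$, is AUMP, and*
$$\beta^*(t)=\Phi\big(\Phi^{-1}(\alpha)+t/\sqrt V\big),\qquad V=\min_\chi\{\|\chi\|^2+\sigma^2\Delta(\chi)^2\}.$$
*In a problem that is not aligned, there is no AUMP test for any sufficiently large $c$ if $\gamma=\infty$, and none for any $c$ if $\gamma=0$.*

*Proof sketch.* Sufficiency follows from (3) and the Neyman–Pearson lemma. For necessity, if $\gamma$ is $0$ or $\infty$, the candidate stays at one end of the path $(v_r)$ and can be beaten. Otherwise it sweeps out the path as $c$ varies. The velocity of the path is a free direction, so Lemma 4.3 applies. ∎

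The optimal scores do not depend on $\alpha$. One noisy sum therefore provides optimal tests at all levels.

**Example 4.6.** If $T=H$, the influence function is unique, so the problem is aligned. Canonical noise is then optimal for every shape. Examples include the mean of a bounded variable in a nonparametric model, and smooth parameters of an unrestricted contingency table with positive cell probabilities.

### 4.3. One-parameter families

Now let $J=1$ and $T=\operatorname{span}(s)$. Then $\|a\|_*=\frac12E|a(X)|$. The problem is aligned exactly when $s$ takes one positive value, one negative value, and possibly the value zero. Bernoulli and Laplace location families are examples.

The path consists of clamped scores:
$$v_r=\min\{\max\{rs,A\},A+1\},\tag{4}$$
where the constant $A$ makes the mean zero. Indeed, for this choice $\langle v_r,rs-v_r\rangle=\frac12E|rs-v_r|=\|rs-v_r\|_*$, which characterizes the projection onto $K$.

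For many familiar families, nonexistence holds at every budget.

**Theorem 4.7.** *Suppose the law of $s(X)$ has connected support.*

1. *For each shape and each level, an AUMP private test exists if and only if $N$ is normal.*
2. *For the $(\epsilon,\delta)$ shapes of Example 3.3 and every $t>0$, the supremum of the limiting powers of all additive tests is strictly less than $\beta^*(t)$.*

This covers the normal mean, the normal variance, the exponential rate, and logistic and Cauchy location. Part 2 applies in particular to Laplace noise on a clamped score, whatever the clamping interval. That test is the local form of the noisy clamped likelihood ratio test.

When the score has a gap at zero, the budget can matter.

**Proposition 4.8.** *Let $I(y)=\epsilon\min(y,1-y)$. If*
$$0<\epsilon\le\frac{\operatorname{ess\,inf}|s(X)|}{\sqrt{2\pi}\,\|s\|},$$
*then the additive test with score $1\{s>0\}-P(s>0)$ is AUMP at every level.*

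For example, take Poisson data with null mean $1/2$ under $(\epsilon/\sqrt n)$-DP. The noisy count of nonzero observations is AUMP when $\epsilon\le1/(2\sqrt\pi)$. By Theorem 4.5, no AUMP test exists once $\epsilon$ is large. Thus the quantifier over budgets in that theorem is needed.

## 5. Application to difference-of-proportions tests

Let $\bar X$ and $\bar Y$ be the means of independent Bernoulli samples of sizes $n_1$ and $n_2$. We test $\theta_Y\le\theta_X$ near a common value $\pi_0$. Awan and Vadhan (2023, Section 5) showed that an exact UMP unbiased private test need not exist. They gave a "semi-private" upper bound on power and a test based on two noisy counts. In balanced simulations, the two were separated by a factor of about $\sqrt2$ in $\epsilon$.

Put $n_*=\min(n_1,n_2)$ and $p_*=\min(p_1,p_2)$. With $Z$ standard normal, let $b(x)$ be the $\alpha$-quantile of $N+p_*\sqrt{x(1-x)/(p_1p_2)}\,Z$. Fix a compact interval $\Theta\subset(0,1)$, and let $L$ be a Lipschitz constant of the smooth function $b$ on $\Theta$. Let $\hat\pi$ be the pooled proportion, projected onto $\Theta$.

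**Corollary 5.1.** *For any shape, the test that rejects when*
$$\frac{n_*(\bar Y-\bar X)+\sqrt n\,b(\hat\pi)}{1+L/\sqrt n}+N_n\ge0$$
*is $f_n$-DP for every $n$ and is AUMP at every $\pi_0\in\Theta$.*

*Proof.* The numerator has sensitivity at most $1+L/\sqrt n$. Here $T=H$, so the problem is aligned, with $\psi=(-(x-\pi_0)/p_1,\,(y-\pi_0)/p_2)$ and $\Delta(\psi)=1/p_*$. The fraction, divided by $\sqrt n$, equals $W_n(p_*\psi)+b(\pi_0)+o_P(1)$. Apply contiguity and Theorem 4.5. ∎

On the scale of $\sqrt n(\bar Y-\bar X)$, the optimal test carries noise $N/p_*$. The two-count test carries $N'/p_2-N''/p_1$, with independent copies $N',N''$ of $N$. The semi-private test carries $N/(2p_1p_2)$. The gap therefore closes for balanced samples. For unbalanced samples, the semi-private bound understates the required noise by the factor $2\max(p_1,p_2)$.

## 6. Discussion

To first order, the closed-form question has a definite answer. If a uniformly optimal private test exists, a bounded score plus canonical noise is such a test. Existence at all budgets requires an aligned problem or Gaussian privacy.

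We have not classified exact UMP tests at finite $n$, and we have not computed the size of the power losses in Remark 3.6 and Theorem 4.7. Three further questions remain. What is the most powerful pure-DP test of a normal mean against a given local alternative, now that it cannot be additive? What is the sharp budget threshold in Proposition 4.8? Does the same classification govern private estimators that are efficient for all loss functions at once?

## Appendix A. Proofs

We repeatedly use the Cameron–Martin formula
$$E\,k(W+a)=E[k(W)e^{W(a)-\|a\|^2/2}].$$
In particular, translations by elements of $H$ preserve null sets.

### A.1. Proof of Lemma 3.2

The functions $I_n(y)=\sqrt n(1-y-f_n(y))$ are concave and nonnegative. They therefore converge locally uniformly on $(0,1)$, and $I$ is concave, bounded and positive. For fixed $y$ and large $n$ we have $y<f_n(0)$, so $f_n(f_n(y))=y$. Hence $I_n(f_n(y))=I_n(y)$, and in the limit $I(1-y)=I(y)$.

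On $(-M,M)$ we have $F'=I(F)$, so $(\log F')'=I'(F)$ is nonincreasing. Also $\lambda(y)=I(F(-y))/F(-y)$, and $I(z)/z$ is nonincreasing. This proves part 1.

Fix $y_0\in(0,1)$ and let $y_{k+1}=1-f_n(y_k)=y_k+I_n(y_k)/\sqrt n$. This sequence is nondecreasing. While it stays in a fixed compact subset of $(0,1)$, each step increases $F^{-1}(y_k)$ by $(1+o(1))/\sqrt n$, uniformly. Thus $y_{\lfloor u\sqrt n\rfloor}\to\Psi_u(y_0)$.

Iterates of $1-f_n$ are concave and nondecreasing, and $\Psi_u$ is continuous on $[0,1]$ by its definition. Part 2 follows by comparing the functions on a finite grid. Taking $y_0=1/2$ and using the CND recurrence gives $F_n(\lfloor u\sqrt n\rfloor)\to F(u)$ for $u\ge0$. Symmetry and continuity of $F$ give part 3. ∎

### A.2. Proof of Theorem 3.4

*Step 1: a limit test.* Let $(e_k)$ be the basis of $H$. Along a subsequence, $(\phi_n,(W_n(e_k))_k)$ converges in law under $P_{n,0}$ to some $(Y,W)$. By $L^2$ approximation, $W_n(a)$ converges jointly to $W(a)$ for every $a\in H$. Put $\phi=E[Y\mid W]$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives $E_{n,h}\phi_n\to E\phi(W+h)$ along the subsequence. Hence
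$$E\phi(W+h)\le\alpha,\qquad E\phi(W+ts+h)\ge\beta(t)\qquad(h\in T_0,\ t>0).\tag{5}$$

*Step 2: privacy.* Let $\mathrm{TV}(a)=\frac12\sum_jp_jP_j|a_j|$, and first suppose $a\in H$ is bounded. Draw $X'$ with independent records from $(1+a_j/\sqrt n)\,dP_j$, maximally coupled record by record with $X\sim P_{n,0}$.

The Hamming distance has mean $\sqrt n(\mathrm{TV}(a)+o(1))$ and variance at most its mean. For $e\in H$, the difference $W_n(e)(X')-W_n(e)(X)$ has mean tending to $\langle a,e\rangle$. Its variance is at most $2\max_jP_j(|a_j|e_j^2)/\sqrt n\to0$.

Let $k\ge0$ be a bounded, uniformly continuous function of finitely many coordinates. The law of $X'$ has the likelihood expansion of Section 2.2 with score $a$, so
$$E[\phi_n(X')k(W_n(X))]\to E[\phi(W)k(W-a)e^{W(a)-\|a\|^2/2}]=E[\phi(W+a)k(W)].$$
For $u>\mathrm{TV}(a)$, inequality (1) and Lemma 3.2 bound this limit by $E[\Psi_u(Y)k(W)]$. By Jensen's inequality, that is at most $E[\Psi_u(\phi(W))k(W)]$. Let $u\downarrow\mathrm{TV}(a)$. Both sides are continuous in $a\in H$, so
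$$\phi(W+a)\le\Psi_{\mathrm{TV}(a)}(\phi(W))\quad\text{a.s., for every }a\in H.\tag{6}$$

*Step 3: invariance.* The tests satisfying (5) and (6) form a convex set that is closed under a.s. convergence. This set is therefore weakly compact in $L^2$. The same reasoning applies to $\mathcal D$.

Translations by $T_0$ preserve the set. They are commuting affine maps, and they are weakly continuous on it by the Cameron–Martin formula. The Markov–Kakutani theorem gives a common fixed point $\phi$. For this test, (6) holds with $\mathrm{TV}(a)$ replaced by
$$\nu(a)=\inf_{h\in T_0}\mathrm{TV}(a+h).$$

The seminorm $\nu$ is continuous. We have $\langle v,\cdot\rangle\le\nu$ exactly when $v\perp T_0$ and $\langle v,\cdot\rangle\le\mathrm{TV}$. The latter is equivalent to $\Delta(v)\le1$; for necessity, take $a_j=1_A/P_j(A)-1_B/P_j(B)$ in a single sample. The Hahn–Banach theorem now gives $\nu=\|\cdot\|_*$. This proves part 1.

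*Part 2.* The statistic $g_n=\sqrt n\,G(W_n(v_1),\dots,W_n(v_k))$ has sensitivity at most one, so $\phi_n=F_n(g_n)$ is $f_n$-DP. Under $P_{n,h}$ with $h\in ts+T_0$, the variables $W_n(v_i)$ converge jointly to $W(v_i)+t\langle v_i,s\rangle$. Apply part 3 of Lemma 3.2. ∎

We record a consequence of (3). Let $L\ni s$ be a finite-dimensional subspace of $H$. For $\phi\in\mathcal D$, let $G(z)$ be the conditional expectation of $\phi$ given that the projection of $W$ on $L$ is $z$. Then $G$ has the same power function as $\phi$, and Jensen's inequality gives
$$G(z+a)\le\Psi_{\|a\|_*}(G(z)),\qquad a\in L,\tag{7}$$
for almost every $z$. Since $\Psi_u(y)\le y+u\sup I$, the function $G$ has a Lipschitz version. For that version, (7) holds everywhere.

### A.3. Proof of Lemma 4.1

The projection satisfies $\langle v-v_r,w_r\rangle\le0$ for all $v\in K$. This gives $\langle v_r,w_r\rangle=m(r)$. Adding two such inequalities gives the second claim of part 1. If $r>0$, then $v_r\ne0$, since otherwise $\|rs\|_*=0$. Taking $r'=0$ then shows $\langle v_r,s\rangle>0$.

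For part 2, $m$ is continuous and tends to infinity. By regularity, $w_r$ lies in the closed span of $K$. Thus $m(r)=0$ exactly when $w_r=0$, that is, when $r\le r_0$. For $0<r<r'$, put $y=w_r/r$, $y'=w_{r'}/r'$ and $D=\|y'\|_*-\|y\|_*$. Then
$$\langle v_r,y'-y\rangle\le D\le\langle v_{r'},y'-y\rangle.$$
Since $v_r/r-v_{r'}/r'=y'-y$, we get $D/r-D/r'\ge\|y'-y\|^2\ge0$. Hence $m(r)/r$ is nondecreasing, and $m$ is strictly increasing where it is positive.

For part 3, $v_r$ maximizes $r\langle v,s\rangle-\|v\|^2/2$ over $K$. Comparison with $v_\infty$ gives $\|v_r\|\le\|v_\infty\|$ and $\langle v_r,s\rangle\to\|s\|_*$. Every weak limit point is therefore $v_\infty$, and the norm bound makes the convergence strong.

For part 4, let $u_R\in K$ attain $\|Rs-\tau v_\infty\|_*$. The expression is at most $-\tau\langle u_R,v_\infty\rangle$. Weak limit points of $u_R$ lie in $K_s$, and $\langle\cdot,v_\infty\rangle\ge\|v_\infty\|^2$ on $K_s$. ∎

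### A.4. Proof of Theorem 4.2

Let $\phi$ be dominant, and put $g=F^{-1}(\phi)\in[-M,M]$ and $\ell=\ell_{v_r}$. It suffices to prove $\phi\ge F(\ell)$. Since $E\phi\le\alpha=EF(\ell)$, equality then follows. Moreover $v_r\ne0$, because a constant test is not dominant.

*Case 1: $\lambda$ is unbounded.* This includes $M<\infty$, because $\int_0^M\lambda=\infty$.

Take $r'\in(r_0,\infty)$ and $\rho>0$. Put $\ell'=\ell_{v_{r'}}$ and $u=\rho\,m(r')$. The alternative $t=\rho r'$ decomposes as $ts=\rho v_{r'}+\rho w_{r'}$. By (3) and Lemma 4.1,
$$1-\phi(W+\rho w_{r'})\ge F(-g-u),\qquad 1-F(\ell'(W+\rho w_{r'}))=F(-\ell'-u).$$
Apply the Cameron–Martin formula to the remaining shift $\rho v_{r'}$. Dominance gives
$$E[F(-g-u)e^{\rho\ell'}]\le E[F(-\ell'-u)e^{\rho\ell'}].\tag{8}$$

Fix a real $x<M$ and $\eta>0$. For $y\in(\max(x,0),M)$, choose $\rho=\lambda(y)$ and $r'$ with $m(r')=(y-x)/\lambda(y)$. Then $u=y-x$.

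Log-concavity gives $F(-z)\le F(-y)e^{-\rho(z-y)}$ for all $z$. The right side of (8) is thus at most $F(-y)e^{\rho x}$. On the event $\{g\le x-\eta,\ \ell'\ge x\}$, the integrand on the left is at least $F(-y+\eta)e^{\rho x}$. Hence
$$P(g\le x-\eta,\ \ell'\ge x)\le\frac{F(-y)}{F(-y+\eta)}.\tag{9}$$

The right side of (9) tends to zero as $y\uparrow M$. If $M=\infty$, it equals $\exp(-\int_{y-\eta}^y\lambda)$. If $M<\infty$, its numerator vanishes and its denominator stays bounded away from zero.

Let $y\uparrow M$ along a sequence with $y/\lambda(y)\to\gamma$. Then $m(r')\to\gamma$, whatever the value of $x$. Lemma 4.1 gives $v_{r'}\to v_r$, so $\ell'\to\ell$ in probability. Therefore $P(g\le x-\eta,\ \ell>x)=0$. Taking all rational $x<M$ and $\eta>0$ gives $g\ge\min(\ell,M)$, and so $\phi\ge F(\ell)$.

*Case 2: $\lambda$ increases to a finite limit $\rho$.* Now $M=\gamma=r=\infty$. Write $v=v_\infty$.

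We have $I(0+)=0$ and $I'(0+)=\rho$, so $|I'|\le\rho$. Hence $k(x)=F'(x)e^{\rho x}$ is nondecreasing, and it is strictly increasing for $x<0$. Integration gives
$$F(y)-F(x)\ge\rho^{-1}F'(x)\,(1-e^{-\rho(y-x)})\tag{10}$$
for all $x$ and $y$. The inequality is strict if $x<0$ and $y\ne x$.

By (3), $g(W+Rs)-R\|s\|_*$ decreases along integers $R\to\infty$ to a limit $g_\infty\le g$. As $y\to\infty$, the ratio $F(-y-x)/F(-y)$ tends to $e^{-\rho x}$, and it is bounded by $e^{\rho|x|}$. Divide the type II errors of $\phi$ and $F(\ell)$ at $t=R$ by $F(-R\|s\|_*)$. Apply Fatou's lemma to the first and dominated convergence to the second. Dominance yields
$$Ee^{-\rho g_\infty}\le Ee^{-\rho\ell}.\tag{11}$$
In particular, $g_\infty>-\infty$ a.s.

For $\tau>0$, (3) also gives
$$g(W+(R+R')s)\le g(W+\tau v+Rs)+\|R's-\tau v\|_*.$$
Subtract $(R+R')\|s\|_*$, let $R\to\infty$, and then let $R'\to\infty$. Part 4 of Lemma 4.1 gives $g_\infty(W+\tau v)\ge g_\infty(W)+\tau\|v\|^2$. Thus $d=1-e^{-\rho(g_\infty-\ell)}$ satisfies
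$$d(W+\tau v)\ge d(W)\quad\text{a.s., for each }\tau>0.\tag{12}$$

Consequently $\bar d(x)=E[d\mid\ell=x]$ has a nondecreasing version. By (11), $E[e^{-\rho\ell}\bar d(\ell)]\ge0$. So there is $x_0\in[-\infty,\infty)$ with $\bar d\le0$ to its left and $\bar d\ge0$ to its right. With $k(-\infty)=0$,
$$E[F'(\ell)d]=E[k(\ell)e^{-\rho\ell}\bar d(\ell)]\ge k(x_0)\,E[e^{-\rho\ell}\bar d(\ell)]\ge0.$$
Combining this with (10),
$$\alpha\ge EF(g)\ge EF(g_\infty)\ge\alpha+\rho^{-1}E[F'(\ell)d]\ge\alpha.$$
Equality must therefore hold a.s. in (10) at $(x,y)=(\ell,g_\infty)$. This forces $d=0$ on $\{\ell<0\}$. Applying (12) with $\tau=1,2,\dots$ gives $d\ge0$ a.s. Hence $g\ge g_\infty\ge\ell$.

Finally, an AUMP sequence yields a dominant test with power at least $\beta^*$. The additive test with score $v_r$ attains that power, so it is AUMP. ∎

### A.5. Proof of Lemma 4.3

Write $\ell=\ell_v$, $b=b_v$ and $\sigma=\|v\|$. Let $\Pi_t$ be the probability law with density proportional to $F'(\ell)e^{tW(s)}$, and write $E_t$ for its expectation. We claim that every elementary $g$ satisfies
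$$E_t(g-\ell)\le E_0(g-\ell).\tag{13}$$

Otherwise, choose a constant $k$ strictly between the two sides and put $g_\eta=\ell+\eta(g-\ell-k)$. For small $\eta>0$, this is elementary. Its slope along $s$ is at least $(1-\eta)\langle v,s\rangle-\eta\|s\|_*>0$. Since $F$ is Lipschitz and $\ell$ has a density, we may differentiate at $\eta=0$ under the expectation. The size of $F(g_\eta)$ has negative derivative, and its power at $t$ has positive derivative. Adding a positive constant to $g_\eta$ restores size $\alpha$ and produces a better comparison test. This contradiction proves (13).

For $u\in H$ and $z\in\mathbb R$, the Cameron–Martin formula gives
$$E_te^{zW(u)}=\exp\{zt\langle u,s\rangle+z^2\|u\|^2/2\}\,\frac{q(b+\tau+z\langle u,v\rangle)}{q(b+\tau)}.\tag{14}$$
The same formula holds for $E_0$, with $t=\tau=0$.

As the Gaussian convolution of a log-concave density, $q$ is positive, analytic and log-concave. Hence $(\log q)'$ is strictly decreasing. Also
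$$(\log q)''(x)=-\sigma^{-2}+\sigma^{-4}\operatorname{Var}(N\mid N+W(v)=x)>-\sigma^{-2}.\tag{15}$$
Thus $\kappa=(\log q)'(b)-(\log q)'(b+\tau)$ lies in $(0,\tau/\sigma^2)$.

Differentiating (14) at $z=0$ gives $E_tW(u)-E_0W(u)=\langle u,ts-\kappa v\rangle$. Apply (13) with $g=W(v')$ for $v'\in K$. We obtain $\langle v'-v,ts-\kappa v\rangle\le0$, so $v=v_r$ with $r=t/\kappa$. Since $\langle v,ts-\kappa v\rangle=\tau-\kappa\sigma^2>0$, we have $w_r\ne0$. This proves part 1.

Let $u$ be free, and choose $v^{(\eta)}\in K$ with $(v^{(\eta)}-v)/\eta\to u$. For $x\in\mathbb R$ and $\eta>0$, apply (13) to
$$\max\{\ell,\ W(v^{(\eta)})+b-\eta x\}\quad\text{and}\quad\min\{\ell,\ W(v^{(-\eta)})+b+\eta x\}.$$
As $\eta\downarrow0$, the quotients $(g-\ell)/\eta$ converge in $L^2$ to $(W(u)-x)_+$ and $-(W(u)-x)_+$ respectively. The densities of $\Pi_0$ and $\Pi_t$ are square integrable. Hence
$$E_t(W(u)-x)_+=E_0(W(u)-x)_+\quad\text{for all }x,$$
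so $W(u)$ has the same law under both measures.

If $\langle u,v\rangle\ne0$, (14) now shows that $\log q(x+\tau)-\log q(x)$ is affine in $x$. This proves part 2. If this holds for every $t>0$, then $(\log q)''$ is constant and $q$ is normal. Dividing its characteristic function by that of $W(v)$ shows that $N$ is normal. ∎

### A.6. Proof of Theorem 4.5

*Normal noise.* Let $m(r)=\sigma^2$, $v=v_r$ and $\rho=t/r$. Take $\phi\in\mathcal D$ with $E\phi\le\alpha$. By (3),
$$E\phi(W+ts)\le E\,\Psi_{\rho\sigma^2}(\phi(W+\rho v)).$$
The right side is the probability of the event $\{N\le F^{-1}(\phi(W))\}$ after $(W,N)$ is shifted by $(\rho v,-\rho\sigma^2)$. Before the shift, this event has probability at most $\alpha$. The Neyman–Pearson lemma therefore bounds the right side by
$$\Phi\big(\Phi^{-1}(\alpha)+\rho\sqrt{\|v\|^2+\sigma^2}\big).$$
Lemma 4.1 gives $t\langle v,s\rangle=\rho(\|v\|^2+\sigma^2)$, so $F(\ell_v)$ attains this bound for every $t$. By Theorem 3.4, the additive test is AUMP. Maximizing power over the scores $\chi/\Delta(\chi)$ gives the formula for $V$.

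*Aligned problems.* This is the single-crossing argument used for binary data by Awan and Slavković (2018) and Awan and Vadhan (2023). Let $v=\psi/\Delta(\psi)$, so that $\langle v,s\rangle=\|s\|_*$. Take $\phi\in\mathcal D$ with $E\phi\le\alpha$.

Apply (7) to $L=\operatorname{span}(s)$, using the coordinate $x=W(v)$. It reads $G(x+u)\le\Psi_u(G(x))$ for $u\ge0$. If $G(x)<F(x+b_v)$, then $G\le F(\cdot+b_v)$ on $[x,\infty)$. Thus $F(\cdot+b_v)-G$ changes sign at most once, from negative to positive. Its null expectation is nonnegative, and the likelihood ratio increases in $x$. Its expectation is therefore nonnegative at every $t>0$. Apply Theorem 3.4.

*Necessity.* Suppose the problem is not aligned. Replacing $I$ by $cI$ replaces $\gamma$ by $\gamma/c^2$.

If $\gamma=0$, Theorem 4.2 says that a dominant test has score $v=r_0s\ne0$. By Lemma 4.3, $v=v_r$ for some $r>r_0$. Then $w_r=(r-r_0)s$, and $\langle v,w_r\rangle=\|w_r\|_*$ places $v$ in $K_s$. This would make the problem aligned. So no dominant test exists for any $c$.

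If $\gamma=\infty$, a dominant test has score $v_\infty$, which is not a multiple of $s$. By the Neyman–Pearson lemma, its power at $t=1$ is at most $\Phi(\Phi^{-1}(\alpha)+e)$, where $e=\langle v_\infty,s\rangle/\|v_\infty\|<\|s\|$. By regularity, some bounded influence function has $1/\|\chi\|>e$. As $c\to\infty$, the power of the additive test with score $\chi/\Delta(\chi)$ tends to $\Phi(\Phi^{-1}(\alpha)+1/\|\chi\|)$. So no dominant test exists for large $c$.

Suppose finally that $0<\gamma<\infty$. The path $r\mapsto v_r$ is Lipschitz by Lemma 4.1. It is not constant on $[r_0,\infty)$, because $v_\infty\ne r_0s$. A Lipschitz path in a Hilbert space is the integral of its derivative. Hence the path has a nonzero derivative $u$ at some $r>r_0$, and $u$ is free at $v_r$.

Lemma 4.1 gives $\langle u,s\rangle\ge\|u\|^2>0$. The function $r'\mapsto\langle v_{r'},w_r\rangle$ is maximal at $r'=r$, so $\langle u,w_r\rangle=0$. Therefore $\langle u,v_r\rangle=r\langle u,s\rangle>0$.

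Choose $c$ with $\gamma/c^2=m(r)$. Sequences of shape $cI$ exist, for instance $(f_{\lceil n/c^2\rceil})$. A dominant test at this budget must have score $v_r$, by Theorem 4.2. Lemma 4.3 then shows that $N/c$, and hence $N$, is normal. ∎

### A.7. Proof of Theorem 4.7

Let $r\in(r_0,\infty)$. In (4), $w_r$ is nonzero with mean zero, so $rs$ falls on each side of $[A,A+1]$ with positive probability. By connectedness, there is a closed interval $B\subset(A,A+1)\setminus\{0\}$ with $P(rs\in B)>0$.

Let $u$ be $rs\,1\{rs\in B\}$ minus its mean. Then $v_r+\eta u\in K$ for small $|\eta|$, and $\langle u,v_r\rangle=E[(rs)^21\{rs\in B\}]>0$. So part 2 of Lemma 4.3 applies whenever an additive test is unbeaten by comparison tests at some $t$. Together with Theorems 4.2 and 4.5, this proves part 1.

For part 2, the power of an additive test is $Q_\sigma(Q_\sigma^{-1}(\alpha)+t\langle v,s\rangle)$, where $\sigma=\|v\|$ and $Q_\sigma$ is the cdf of $N+\sigma Z$. This is continuous in $\sigma$ and $\langle v,s\rangle$. It is also the Neyman–Pearson power in a log-concave location family, so it is nonincreasing in $\sigma$. Weak compactness of $K$ and weak lower semicontinuity of the norm show that the supremum is attained. The maximizer $v$ has $\langle v,s\rangle>0$, since the supremum exceeds $\alpha$.

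If this supremum equalled $\beta^*(t)$, then $(\log q)''$ would be periodic. By (15) and strict log-concavity, its mean would be $-\kappa_0$ with $0<\kappa_0<\sigma^{-2}$. Hence $\log q(x)\sim-\kappa_0x^2/2$. But $\log q(x)=O(|x|)$ for Laplace noise, and $\log q(x)\sim-x^2/(2\sigma^2)$ for bounded noise. Both cases are contradictions. ∎

### A.8. Proof of Proposition 4.8

Let $v=1\{s>0\}-P(s>0)$, $\sigma=\|v\|$ and $b=b_v$. Take $\phi\in\mathcal D$ with $E\phi\le\alpha$. Let $G$ be as in (7), with $L=\operatorname{span}(v,s)$. On $L$, define
$$\ell(z)=\langle v,z\rangle+b,\qquad D(z)=\frac{G(z)-F(\ell(z))}{F'(\ell(z))}.$$
With $\Pi_t$ as in Section A.5, $E_tD$ is a positive multiple of the power of $\phi$ minus that of $F(\ell)$. Since $E_0D\le0$, it suffices to show $E_tD\le E_0D$.

Suppose $a\in L$ satisfies $a(X)s(X)\ge0$ a.s. Then $\|a\|_*=\langle v,a\rangle$; call this value $u$. The concave function $\Psi_u$ has derivative $F'(x+u)/F'(x)$ at $F(x)$. Its tangent inequality and (7) give $D(z+a)\le D(z)$. It remains to couple $\Pi_0$ and $\Pi_t$ by displacements of this kind.

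Put $\tau=t\langle v,s\rangle$. Under $\Pi_t$, the part of $z-ts$ orthogonal to $v$ is standard normal. It is independent of $Y_\tau=\langle v,z-ts\rangle$, whose density is proportional to
$$\exp\{-\epsilon|y+\tau+b|-y^2/(2\sigma^2)\}.$$

At the $p$-quantile of $Y_\tau$, the $\tau$-derivative of its cdf is the covariance of an indicator of probability $p$ with a variable bounded by $\epsilon$. Its absolute value is therefore at most $2\epsilon\min(p,1-p)$.

A normal law multiplied by a log-concave factor is the image of that normal law under a nondecreasing 1-Lipschitz map (Caffarelli, 2000). The density of $Y_\tau$ at its $p$-quantile is thus at least
$$\Phi'(\Phi^{-1}(p))/\sigma\ge\sqrt{2/\pi}\,\min(p,1-p)/\sigma.$$
Each quantile consequently moves at speed at most $\sqrt{2\pi}\,\epsilon\sigma$ as $\tau$ varies.

Couple $Y_0$ and $Y_\tau$ by quantiles, and use the same orthogonal part. The displacement is
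$$a=ts+(Y_\tau-Y_0)\,v/\sigma^2.$$
Since $|v(X)|\le1$, the second term is pointwise at most
$$\sqrt{2\pi}\,\epsilon\tau/\sigma\le\sqrt{2\pi}\,\epsilon t\|s\|\le t\operatorname{ess\,inf}|s(X)|$$
in absolute value. Thus $a(X)s(X)\ge0$ a.s., and $E_tD\le E_0D$. Theorem 3.4 completes the proof. ∎
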